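\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\def\R{\mathbb R}
\def\E{\mathbf E}
\def\Sp{\mathbb S}
\def\eps{\varepsilon}
\def\dd{\mathrm d}
\def\ntr{\overline{\mathrm{tr}}\,}
\def\reg{\mathrm{reg}}
\def\op{\mathrm{op}}
\def\sP{\mathsf P}
\def\sJ{\mathsf J}

\begin{document}
\title{Function approximation by mean-field neural nets in high dimension:\\ Exact entropic cost and the limits of regular controls}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Entropy-regularized approximation by an infinitely wide two-layer net is a McKean--Vlasov control problem whose optimal drift depends on the unknown optimal law. We solve this problem asymptotically for $n$ random inputs in dimension $d$, where $d\log d\ll n\ll d^2/\log d$, for weight-normalized neurons with any Lipschitz activation, on the scale where risk and entropy compete. The optimal cost for a typical target, which is also the worst case, is a Legendre transform of the Crisanti--Sommers free energy of a spherical spin glass. We also find the optimal cost over \emph{regular} controls, a class that contains all Lipschitz feedback laws and all Lipschitz Brownian transport maps, however they depend on the data. It is given by the same formula with a concavity constraint removed, and an explicit polynomial-time control attains it. This yields a necessary and sufficient condition for regular controls to be optimal. For the ReLU the condition holds at every temperature. For $\tanh$ it fails past an explicit threshold, and far enough past it no nearly optimal law is a dimension-free Lipschitz image of the Gaussian prior.
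\end{abstract}

\section{Introduction}

Since the work of \citet{barron}, a wide two-layer net has been viewed as a sample from a probability measure $\mu$ on the weights of one neuron. A natural measure of the complexity of $\mu$ is its relative entropy with respect to a Gaussian prior. This is the penalty that noisy gradient descent imposes at equilibrium \citep{mmn}, and it governs learnability by Bayesian mean-field nets \citep{vh}. \citet{tr} showed that trading this entropy against $L^2$ risk amounts to steering a Brownian motion at least quadratic cost, and that the optimal control is the F\"ollmer drift of the optimal measure $\mu^\star$. They also showed that, under strong regularization, $\mu^\star$ is a Lipschitz image of the prior.

Their analysis leaves three questions. How much entropy does a given accuracy cost? Can the optimal cost be attained by a control that is computable without knowing $\mu^\star$? Is a good net still a regular deformation of the Gaussian one when the regularization is weak? The available bounds on Langevin convergence \citep{chizat,nws} and on Lipschitz transport \citep{cnz} deteriorate at least exponentially in the inverse temperature. Sharp high-dimensional predictions for related models have been obtained by nonrigorous methods of statistical physics \citep{amz,mu}. For fitting arbitrary values at $n$ random points, \citet{belm} determined the necessary size of the weights up to logarithmic factors.

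In this paper we answer the three questions for approximation on $n$ random points. In the static part, we compute the minimal free energy. By duality, $\mu^\star$ is the Gibbs measure of a random energy indexed by the vector of residuals. For a fixed vector, this energy behaves like a spherical spin glass, whose free energy is known \citep{cs,talagrand,chen}. The difficulty is that the $n\gg d$ residuals are chosen after seeing the inputs. We overcome it by showing that one can restrict to measures with nearly bounded covariance, over which the free energy concentrates at speed nearly $d^2$. This step uses the disorder chaos argument of \citet{chatterjee}. The idea that many orthogonal states give lower deviations of speed $d^2$ appears in \citet{hs23}.

In the dynamic part, we call a control regular if the conditional mean of its terminal state has bounded volatility, and we compute the optimal cost in this class. The optimal regular control is a positive-temperature relative of the Hessian ascent of \citet{subag}. Its steps are modeled on squared resolvents, as in \citet{jss}, and we convert volatility into drift as in \citet{emz}. For \emph{maximizing} a spin glass energy, it is known that dropping monotonicity from the Parisi formula gives the value reached by algorithms that are Lipschitz in the disorder \citep{ams,hs21}. Our result describes the entire trade-off between risk and control energy. Its lower bound assumes neither stability with respect to the data nor computational efficiency.

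\section{Problem setup}

Let $\pi$ be the uniform measure on points $x_1,\dots,x_n\in\R^d$. For a probability measure $\mu$ on $\R^d$ and a target $f\in L^2(\pi)$, put
\[
\hat f(x;\mu)=A\int\phi(\bar w\cdot x)\,\mu(\dd w),\qquad \bar w=\sqrt d\,\frac{w}{|w|},\qquad R(\mu)=\|f-\hat f(\cdot;\mu)\|^2_{L^2(\pi)}.
\]
All output coefficients are equal. Let $\gamma$ be the standard Gaussian measure on $\R^d$. The static and dynamic objectives are
\[
F(\mu)=\frac\beta2R(\mu)+D(\mu\|\gamma),\qquad
J(u)=\frac\beta2R(\mathrm{Law}(W_1))+\frac12\E\int_0^1|u_s|^2\dd s,
\]
where $\dd W_s=u_s\dd s+\dd B_s$, $W_0=0$, and the control $u$ is square integrable and progressively measurable for the filtration $(\mathcal F_s)$ of the Brownian motion $B$. Since the weights are normalized, taking the horizon to be $1$ loses no generality. One has $J(u)\ge F(\mathrm{Law}(W_1))$, with equality for a F\"ollmer drift \citep{follmer,lehec}. Hence both problems have the same value $J^\star$ \citep{tr}.

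\begin{assumption}
The function $\phi:\R\to\R$ is Lipschitz and not affine, and $\E\phi(Z)=0$ for $Z\sim N(0,1)$.
\end{assumption}

\begin{assumption}
The $x_j$ are independent and uniform on the unit sphere, and $d\log d\ll n\ll d^2/\log d$ as $d\to\infty$. Moreover, $A=\sqrt{n/d}$ and $\beta=\lambda d$ for a fixed $\lambda>0$.
\end{assumption}

\noindent Both assumptions hold throughout. Centering $\phi$ amounts to fixing an output bias. The order of $A$ is the smallest at which arbitrary targets can be approximated \citep{belm}, and a constant factor in $A$ can be absorbed into $\phi$.

Fix $\tau>0$. A target is \emph{admissible} if $\|f\|_{L^2(\pi)}\to\tau$ and $\|f\|_{L^4(\pi)}=O(1)$; it may depend on the inputs in any way. The \emph{typical} target is $f(x_j)=\tau g_j$, where $g\in\R^n$ is standard Gaussian and independent of the inputs.

Let $\hat\phi_p$ be the coefficients of $\phi$ in the orthonormal Hermite basis, and set
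\[
\xi(q)=\sum_{p\ge2}\hat\phi_p^2\,q^p,\qquad k(q)=\sqrt{\xi''(q)}\quad(0\le q<1).
\]
Since $\xi'(1)\le\E\phi'(Z)^2<\infty$, the function $k$ is nondecreasing, positive on $(0,1)$ and integrable, and $(1-q)k(q)\to0$ as $q\to1$. For $t\ge0$ and measurable $\chi$ with $0<\chi(q)\le1-q$, define
\[
\mathcal P_t(\chi)=\frac12\int_0^1\Big(t^2\xi''(q)\chi(q)+\frac1{\chi(q)}-\frac1{1-q}\Big)\dd q .
\]
Let $\sP^\star(t)$ be the infimum of $\mathcal P_t$ over the \emph{concave} nonincreasing $\chi$ that equal $1-q$ near $q=1$. Let $\sP^\reg(t)$ be the infimum over \emph{all} $\chi$. Pointwise minimization shows that the latter is attained at $\chi_t(q)=\min\{1-q,\,1/(tk(q))\}$, and that
\begin{equation}\label{eq:Preg}
\sP^\reg(t)=\int_0^1\max_{0\le\theta\le1}\Big(t\theta k(q)-\frac{\theta^2}{2(1-q)}\Big)\dd q .
\end{equation}
Both functions are convex in $t$, by \eqref{eq:Preg} and \eqref{eq:parisi}. Finally, put
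\begin{equation}\label{eq:values}
\sJ^\star=\max_{t\ge0}\Big\{t\tau-\frac{t^2}{2\lambda}-\sP^\star(t)\Big\},\qquad
\sJ^\reg=\max_{t\ge0}\Big\{t\tau-\frac{t^2}{2\lambda}-\sP^\reg(t)\Big\},
\end{equation}
and denote the unique maximizers by $t_\star$ and $t_0$. For the typical target, we will show the following:
\begin{enumerate}
\item The optimal cost is $(\sJ^\star+o(1))d$ (Theorem~\ref{thm:static}).
\item The optimal cost per dimension over regular controls is $\sJ^\reg$, and it can be approached in polynomial time (Theorem~\ref{thm:dynamic}).
\item The two values agree if and only if $\chi_{t_0}$ is concave (Theorem~\ref{thm:dichotomy}).
\end{enumerate}

\subsection{Notation}

We identify $L^2(\pi)$ with $\R^n$ and write $\langle\cdot,\cdot\rangle_\pi$ and $\|\cdot\|_\pi$ for its inner product and norm. The matrix with rows $x_j$ is $X$, and $\ntr=d^{-1}\mathrm{tr}$. The sphere of radius $\sqrt d$ is $\Sp$, its uniform measure is $\upsilon$, and $\omega=\omega(w,w')=w\cdot w'/d$. We write $\phi_v(z)=\E\phi(z+\sqrt vZ)$. For $v$ bounded away from zero, all derivatives of $\phi_v$ are bounded. The Hermite expansion gives
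\begin{equation}\label{eq:hermite}
\E\,\phi''_{1-q}(\sqrt qZ)^2=k(q)^2 .
\end{equation}
For $r\in\R^n$, let
\[
H_r(w)=\frac1A\sum_{j=1}^nr_j\,\phi(w\cdot x_j),
\]
and let $\tilde H_r$ be the same sum with $\phi(z)-\hat\phi_1z$ in place of $\phi(z)$. Completing the square gives
\begin{equation}\label{eq:dual}
\frac\lambda2R(\mu)\ge\langle r,f\rangle_\pi-\frac{\|r\|_\pi^2}{2\lambda}-\frac1d\int H_r(\bar w)\,\mu(\dd w),
\end{equation}
with equality when $r=\lambda(f-\hat f(\cdot;\mu))$. A sequence of vectors $r$ is \emph{flat} if $\|r\|_\pi=O(1)$ and $\|r\|_\infty=o(A)$. The vector $g$ is flat with high probability, since $n\gg d\log d$. Constants $C,c$ do not depend on $d$, and an $o(1)$ that depends on the data $(X,g)$ tends to zero in probability.

\section{The static formulation: the exact free energy}

\begin{theorem}\label{thm:static}
For every admissible target, $J^\star\le(\sJ^\star+o(1))d$. For the typical target, $J^\star/d\to\sJ^\star$ in probability.
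\end{theorem}

\begin{proof}
The risk depends only on the law of $\bar w$. So $J^\star$ is the minimum of $\frac\beta2R(\mu)+D(\mu\|\upsilon)$ over probability measures on $\Sp$. By \eqref{eq:moments}, $\|\hat f(\cdot;\upsilon)\|_\pi=O(A/\sqrt d)=o(1)$.

We start with the lower bound for the typical target. The minimizer $\mu$ has bounded risk, by comparison with $\upsilon$. Thus $|\hat\phi_1\int w\,\dd\mu|=o(\sqrt d)$ by Lemma~\ref{lm:ulln}(a). Since $\E|\sum_jg_jx_j|^2=n$, it follows that $\int(H_g-\tilde H_g)\dd\mu=o(d)$. Now \eqref{eq:dual} with $r=tg$ and the Gibbs variational principle give
\[
\frac{J^\star}d\ge t\tau-\frac{t^2}{2\lambda}-\frac1d\log\int e^{\tilde H_{tg}}\dd\upsilon-o(1).
\]
By Lemma~\ref{lm:lindeberg}, applied conditionally on $g$, the right-hand side tends to $\sJ^\star$ when $t=t_\star$.

For the upper bound, choose $\kappa=\kappa_d\to\infty$ with $\kappa n\log d=o(d^2)$, and define
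\[
\mathcal M=\Big\{\mu\text{ on }\Sp:\int ww^{\mathsf T}\dd\mu\preceq\kappa I\Big\},\qquad
\Phi(r)=\frac1d\sup_{\mu\in\mathcal M}\Big\{\int H_r\,\dd\mu-D(\mu\|\upsilon)\Big\}.
\]
We claim that every deterministic flat sequence satisfies
\begin{equation}\label{eq:claim}
\E\Phi(r)\ge\sP^\star(\|r\|_\pi)-o(1).
\end{equation}

To prove this, pass to a subsequence with $\|r\|_\pi\to t$, and fix $\eta>0$ and $\delta\in(0,1/8)$. Let $G,G^1,G^2$ be independent centered Gaussian fields on $\Sp$ with covariance $d\,\xi(\omega)$, independent of $X$. Put
\[
\mu^i\propto e^{\tilde H_r+\eta G^i}\upsilon\quad(i=1,2),\qquad \nu=\E[\mu^1\mid X].
\]
Convexity of relative entropy, Jensen's inequality and the bound $\E\max G^1\le Cd$ give
\begin{equation}\label{eq:nu}
\int\tilde H_r\,\dd\nu-D(\nu\|\upsilon)\ge\E\Big[\log\int e^{\tilde H_r+\eta G^1}\dd\upsilon-\eta\max G^1\,\Big|\,X\Big]\ge\log\int e^{\tilde H_r}\dd\upsilon-C\eta d .
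\end{equation}
Consider $Y=\log(\mu^1\otimes\mu^2)\{|\omega|>\delta\}$, which is a difference of two log-partition functions on $\Sp^2$. If $\tilde H_r$ is replaced by $tG$, the two fields become Gaussian with correlation $t^2/(t^2+\eta^2)<1$. In that case Lemma~\ref{lm:chaos} and Jensen's inequality give $\E Y\le-\alpha_0d$ for some $\alpha_0>0$. By Lemma~\ref{lm:lindeberg}, applied conditionally on $G^1,G^2$, the replacement changes $\E Y$ by $o(d)$. By the concentration bound in that lemma and Gaussian concentration in $G^1,G^2$, we have $Y\le-\alpha_0d/2$ outside an event of probability $e^{-cd}$. Since $Y\le0$, the quantity $\E\,\nu^{\otimes2}\{|\omega|>\delta\}=\E e^Y$ is exponentially small.

By Markov's inequality there is $\alpha>0$ such that, with high probability, $\nu^{\otimes2}\{|\omega|>\delta\}\le e^{-\alpha d}$. On this event, Lemma~\ref{lm:trim} produces $\nu'\in\mathcal M$ with $D(\nu'\|\upsilon)\le D(\nu\|\upsilon)$, together with a coupling of $\nu$ and $\nu'$ of mean square distance at most $C\delta d$. The coupled points are within $\delta^{1/4}\sqrt d$ of each other except with probability $C\sqrt\delta$. By Lemma~\ref{lm:ulln}(c), replacing $\nu$ by $\nu'$ in \eqref{eq:nu} therefore costs at most $C\delta^{1/8}d$ in expectation. Replacing $\tilde H_r$ by $H_r$ costs $O(\sqrt{\kappa d})=o(d)$ in expectation, because $|\int w\,\dd\nu'|\le\sqrt\kappa$. Off the event, $\Phi(r)\ge-o(1)$ because $\upsilon\in\mathcal M$. Lemma~\ref{lm:lindeberg} now yields
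\[
\liminf\E\Phi(r)\ge\sP^\star(t)-C\eta-C\delta^{1/8},
\]
with $C$ independent of $\eta$ and $\delta$. This proves \eqref{eq:claim}.

Next we make the bound uniform in $r$. For $\|r\|_\pi\le C$, let $r^\flat_j=r_j\mathbf 1\{|r_j|\le\sqrt A\}$. Averaging over the $x_j$ with $|r_j|>\sqrt A$ turns their contribution to $H_r$ into a constant of size $O(\sqrt n)=o(d)$, by \eqref{eq:moments}. Jensen's inequality then gives $\E\Phi(r)\ge\E\Phi(r^\flat)-o(1)$. Moreover, for $\mu\in\mathcal M$,
\[
\int|\phi(w\cdot x)-\phi(w\cdot x')|\,\mu(\dd w)\le C\sqrt\kappa\,|x-x'| .
\]
Hence $\Phi(r)$ is $C\sqrt{\kappa/d}$-Lipschitz in $X$. Lemma~\ref{lm:net} applies and shows that
\begin{equation}\label{eq:uniform}
\Phi(r)\ge\sP^\star(\|r^\flat\|_\pi)-o(1)\qquad\text{simultaneously for all }\|r\|_\pi\le C .
\end{equation}

Finally, let $\mu$ minimize $\frac\beta2R+D(\cdot\|\upsilon)$ over the compact convex set $\mathcal M$, and let $r=\lambda(f-\hat f(\cdot;\mu))$. Comparison with $\upsilon$ shows that $\|r\|_\pi\le C$. Perturbing $\mu$ along segments in $\mathcal M$ shows that it attains the supremum defining $\Phi(r)$. By the equality case of \eqref{eq:dual},
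\[
J^\star/d\le\langle r,f\rangle_\pi-\|r\|_\pi^2/(2\lambda)-\Phi(r).
\]
The support of $r-r^\flat$ has $\pi$-measure $O(1/A)$, so $\langle r-r^\flat,f\rangle_\pi=o(1)$ by the $L^4$ bound on $f$. With $t=\|r^\flat\|_\pi$, \eqref{eq:uniform} gives $J^\star/d\le t\tau-t^2/(2\lambda)-\sP^\star(t)+o(1)\le\sJ^\star+o(1)$.
\end{proof}

The value $J^\star$ is concave in $\lambda$ and its limit is differentiable, so the derivatives converge as well. Thus, for the typical target,
\[
R(\mu^\star)\to(t_\star/\lambda)^2,\qquad D(\mu^\star\|\gamma)/d\to\sJ^\star-t_\star^2/(2\lambda).
\]
As $\lambda$ varies, these limits trace out the optimal trade-off between risk and entropy.

\section{The dynamic formulation: regular controls}

For any control, the martingale $M_s=\E[W_1\mid\mathcal F_s]$ has a representation $M_s=M_0+\int_0^s\Gamma\,\dd B$. We call the matrix process $\Gamma$ the \emph{volatility}.

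\begin{definition}
A control is \emph{$L$-regular} if $(1-s)\|\Gamma_s\|_\op\le L$ almost surely for almost every $s$.
\end{definition}

A feedback law $u_s=b(W_s,s)$ that is $\Lambda$-Lipschitz in the state is $e^\Lambda$-regular, because $M_s$ is then an $e^\Lambda$-Lipschitz function of $W_s$. The function $b$ may depend on the data and on the law of the process in any way. For a F\"ollmer drift, $(1-s)\Gamma_s=\mathrm{Cov}(W_1\mid\mathcal F_s)$, as one sees by differentiating the conditional mean of $W_1$ given $W_s$. So if the Brownian transport map $B\mapsto W_1$ is $\Lambda$-Lipschitz in the sense of \citet{ms}, the Gaussian Poincar\'e inequality shows that the drift is $\Lambda^2$-regular.

\subsection{The cost and the gain of volatility}

To a square-integrable martingale with volatility $\Gamma$ we attach the processes
\begin{equation}\label{eq:profile}
a_s=\ntr\Gamma_s\Gamma_s^{\mathsf T},\quad c_s=\ntr(\Gamma_s\Gamma_s^{\mathsf T})^{1/2},\quad \theta_s=\sqrt{1-c_s^2/a_s},\quad Q_s=\int_0^sa,\quad q_s=Q_s/Q_1 .
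\end{equation}
We set $\theta_s=0$ if $a_s=0$, and $q_s=0$ if $Q_1=0$. Thus $q$ is an intrinsic clock, and $\theta\in[0,1]$ measures the anisotropy of the steps. The next two lemmas account for the two terms in \eqref{eq:Preg}.

\begin{lemma}\label{lm:cost}
(a) Every control satisfies
\[
\E\int_0^1|u_s|^2\dd s\ge\E\int_0^1\frac{\|\Gamma_s-I\|_F^2}{1-s}\dd s\ge d\,\E\int_0^1\frac{a_s-2c_s+1}{1-s}\dd s .
\]
Conversely, let $\Gamma$ be bounded, progressively measurable, positive semidefinite and equal to $I$ near $s=1$. Then the control $u_s=\int_0^s(1-s')^{-1}(\Gamma_{s'}-I)\dd B_{s'}$ has $W_1=\int_0^1\Gamma\,\dd B$, and both inequalities are equalities.

(b) Let $a,c\ge0$ be measurable with $c^2\le a$, and define $\theta,Q,q$ by \eqref{eq:profile}. Then
\[
\int_0^1\frac{a_s-2c_s+1}{1-s}\dd s\ge\int_0^1\frac{\theta_s^2}{1-q_s}\dd q_s .
\]
Equality holds if the left-hand side is finite, $Q_1=1$ and $c_s=(1-q_s)/(1-s)$.
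\end{lemma}

\begin{proof}
(a) The process $Y_s=M_s-W_s=\E[\int_s^1u\mid\mathcal F_s]$ satisfies $\dd Y=(\Gamma-I)\dd B-u\,\dd s$. Hence
\[
\frac{\dd}{\dd s}\frac{\E|Y_s|^2}{1-s}=\frac{\E\|\Gamma_s-I\|_F^2}{1-s}+\E\Big|\frac{Y_s}{1-s}-u_s\Big|^2-\E|u_s|^2 .
\]
Since $\E|Y_s|^2/(1-s)\le\E\int_s^1|u|^2\to0$ as $s\to1$, integration gives the first inequality. The second follows from $\ntr\Gamma_s\le c_s$. The converse follows from the stochastic Fubini theorem and the It\^o isometry.

(b) We may assume that the left-hand side is finite. Put $V_s=\int_s^1a$ and $\ell_s=1-s$. Since $a-2c+1\ge(\sqrt a-1)^2$, we have $\ell_s^{-1}\int_s^1(\sqrt a-1)^2\to0$. Therefore $V_s/\ell_s\to1$ as $s\to1$, and $V>0$ on $[0,1)$. Now integrate the identity
\[
\frac{a-2c+1}\ell=\frac{a-c^2}V+\frac1V\Big(c-\frac V\ell\Big)^2+\frac{\dd}{\dd s}\Big(\log\frac V\ell-\frac V\ell\Big).
\]
The first term gives $\int\theta^2\dd q/(1-q)$, and the last gives $Q_1-1-\log Q_1\ge0$.
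\end{proof}

For $b\in\R^n$ and $0\le\theta<1$, define
\[
S(b)=\frac1A\sum_jb_j\Big(x_jx_j^{\mathsf T}-\frac Id\Big),\quad
\mathcal S_\theta=\Big\{\Sigma:\ 0\preceq\Sigma\preceq\frac{2I}{(1-\theta)^4},\ \ntr\Sigma=1,\ \ntr\Sigma^{1/2}\ge\sqrt{1-\theta^2}\Big\}.
\]
The set $\mathcal S_\theta$ is compact and convex, and $\mathcal S_0=\{I\}$. Let $e(\Sigma)\in\R^n$ have entries $x_j^{\mathsf T}\Sigma x_j-1$.

\begin{lemma}\label{lm:matrix}
Fix $C<\infty$.

(a) Uniformly over $\|b\|_\pi\le C$, $\|b\|_\infty\le C\sqrt{\log n}$ and $\|\Gamma\|_\op\le C$, with $a,\theta$ as in \eqref{eq:profile},
\[
\ntr\big(\Gamma\Gamma^{\mathsf T}S(b)\big)\le2a\theta\,\|b\|_\pi+o(1).
\]

(b) For fixed $\theta<1$, uniformly over $\|z\|_\pi\le2\theta$ and $\|z\|_\infty\le C$,
\[
\min_{\Sigma\in\mathcal S_\theta}\|Ae(\Sigma)-z\|_\pi=o(1).
\]
\end{lemma}

\begin{proof}
For $0\le\vartheta<1$ and $x\in[-2,2]$, let $\psi(x)=(1+\vartheta^2-\vartheta x)^{-1}=\sum_{m\ge0}\vartheta^mU_m(x/2)$, and extend $\psi$ continuously by constants. The Chebyshev polynomials $U_m(x/2)$ are orthonormal for the standard semicircle law and satisfy $xU_m=U_{m+1}+U_{m-1}$. So, under that law,
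\begin{equation}\label{eq:psi}
\int\psi=1,\qquad\int\psi^2=\frac1{1-\vartheta^2},\qquad\int x\psi^2=\frac{2\vartheta}{1-\vartheta^2}.
\end{equation}
Also, the map $X\mapsto S(b)$ is $2\|b\|_\pi d^{-1/2}$-Lipschitz from the Frobenius norm to the norm $\ntr|\cdot|$.

(a) Apply Lemma~\ref{lm:net} to the distance in Lemma~\ref{lm:semicircle}. It follows that, uniformly in $b$, the matrix $S(b)$ is within $o(1)$ of $\|b\|_\pi S_0$ in the norm $\ntr|\cdot|$. Here $S_0$ has the eigenvectors of $S(b)$, and its eigenvalues are the semicircle quantiles. For fixed $\vartheta\in(0,1)$, Cauchy--Schwarz gives
\[
a(1-\theta^2)\le\ntr\big(\Gamma\Gamma^{\mathsf T}(1+\vartheta^2-\vartheta S_0)\big)\cdot\ntr\psi(S_0).
\]
By \eqref{eq:psi}, $\ntr(\Gamma\Gamma^{\mathsf T}S_0)\le a(\vartheta+\theta^2/\vartheta)+o(1)$. Minimize over an arbitrarily fine finite grid of $\vartheta$.

(b) Assume $\theta>0$, the other case being trivial. Let $\Upsilon(b)=\max_{\Sigma\in\mathcal S_\theta}\ntr(\Sigma S(b))\ge0$. Since $\langle b,Ae(\Sigma)\rangle_\pi=\ntr(\Sigma S(b))$, the minimum in question equals
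\[
\max_{\|b\|_\pi\le1}\big\{\langle b,z\rangle_\pi-\Upsilon(b)\big\}.
\]
Let $b$ be deterministic and flat, with $\|b\|_\pi$ bounded below. For $\vartheta<\theta$, take $\Sigma\propto\psi(S(b)/\|b\|_\pi)^2$ with $\ntr\Sigma=1$. By Lemma~\ref{lm:semicircle} and \eqref{eq:psi}, with high probability $\Sigma\in\mathcal S_\theta$ and $\ntr(\Sigma S(b))=2\vartheta\|b\|_\pi+o(1)$. Letting $\vartheta\uparrow\theta$, we get $\E\Upsilon(b)\ge2\theta\|b\|_\pi-o(1)$. This also holds trivially if $\|b\|_\pi\to0$.

For general $b$, let $b^\flat_j=b_j\mathbf 1\{|b_j|\le\sqrt A\}$. The summands of $S(b)$ are independent and centered, so $\E\Upsilon(b)\ge\E\Upsilon(b^\flat)$ by Jensen's inequality. Lemma~\ref{lm:net} then gives $\Upsilon(b)\ge2\theta\|b^\flat\|_\pi-o(1)$ uniformly in $b$. On the other hand, $\langle b,z\rangle_\pi\le2\theta\|b^\flat\|_\pi+C/\sqrt A$.
\end{proof}

In the rest of this section, $\E$ refers to the Brownian motion. By passing to subsequences, we may treat the data as a deterministic sequence for which the conclusions of Lemmas~\ref{lm:matrix} and~\ref{lm:ulln} hold.

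\begin{proposition}\label{prop:gain}
Let the target be typical and fix $L$. Uniformly over all martingales $M_s=M_0+\int_0^s\Gamma\,\dd B$ with
\begin{equation}\label{eq:hyp}
(1-s)\|\Gamma_s\|_\op\le L,\qquad\E|M_1-M_s|^2\le L(1-s)d,\qquad F(\mathrm{Law}(M_1))\le Ld,
\end{equation}
we have
\[
\frac1d\E H_g(\bar M_1)\le\E\int_0^1\theta_s\,k(q_s)\,\dd q_s+o(1).
\]
\end{proposition}

\begin{proof}
Take any sequence of such martingales, and let $\mu=\mathrm{Law}(M_1)$. The bound $D(\mu\|\gamma)\le Ld$ implies $\E|M_1|^2=O(d)$. Moreover, $\gamma\{|w|^2\le\eta d\}\le(e\eta)^{d/2}$, and $\mu(E)\log(1/\gamma(E))\le D(\mu\|\gamma)+\log2$ for every event $E$. Thus $|M_1|^2/d$ is tight in $(0,\infty)$.

We first show that the martingale starts near the origin. By \eqref{eq:hyp}, $\|\mathrm{Cov}(M_1)\|_\op\le L^2(1-s)^{-2}+L(1-s)d$ for every $s<1$, so this norm is $o(d)$. For an independent copy $M_1'$, the variable $M_1\cdot M_1'$ therefore has mean $|M_0|^2$ and variance $o(d^2)$. Hence, in probability,
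\[
\omega(\bar M_1,\bar M_1')=\frac{|M_0|^2}{|M_1||M_1'|}+o(1).
\]
The risk is bounded, so $\E\,\xi(\omega)\to0$ by Lemma~\ref{lm:ulln}(a). Since $\xi$ is continuous, vanishes at $0$ and is positive on $(0,1]$, this forces $|M_0|=o(\sqrt d)$.

Fix $s_0<1$. On $[0,s_0]$, the martingale $|M_s|^2-|M_0|^2-d\,Q_s$ has variance $O(d)$. By Doob's inequality,
\begin{equation}\label{eq:radius}
\sup_{s\le s_0}\big||M_s|^2/d-Q_s\big|\to0\quad\text{in probability}.
\end{equation}
Since $\E(Q_1-Q_{s_0})=\E|M_1-M_{s_0}|^2/d\le L(1-s_0)$, we also have $|M_1|^2/d-Q_1\to0$. In particular, $Q_1$ is tight in $(0,\infty)$. Given $\eta\in(0,1/10)$, we can therefore choose a finite set of numbers $\rho>0$, and then $s_0<1$, such that for large $d$ the events
\begin{equation}\label{eq:event}
(1-3\eta)\rho^2\le Q_{s_0}\le Q_1\le(1-\eta)\rho^2,\qquad|M_1-M_{s_0}|^2\le\eta\rho^2d
\end{equation}
have a union of probability at least $1-\eta$.

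Fix one such $\rho$. Put $v_s=1-Q_s/\rho^2$ and
\[
U(w,v)=\frac1{Ad}\sum_jg_j\phi_v(w\cdot x_j)=\frac1d\int H_g(w+\sqrt v\,w')\,\gamma(\dd w').
\]
Apply It\^o's formula to $U(M_s/\rho,v_s)$, stopped at time $s_0$ or when $v_s$ reaches $\eta/2$. Since $\|X\|_\op\le2A$, we have $|\nabla_wU|\le C\sqrt n/d\to0$, so the stochastic integral tends to zero. Using $\partial_v\phi_v=\frac12\phi_v''$, we obtain on the event \eqref{eq:event}
\[
U(M_{s_0}/\rho,v_{s_0})=U(M_0/\rho,1)+\frac1{2\rho^2}\int_0^{s_0}\ntr\big(\Gamma_s\Gamma_s^{\mathsf T}S(b_s)\big)\dd s+o(1),
\]
where $b_{s,j}=g_j\phi''_{v_s}(M_s\cdot x_j/\rho)$. Here $U(0,1)=0$, so $U(M_0/\rho,1)=o(1)$ by Lemma~\ref{lm:ulln}(d). By the same lemma, the left-hand side is within $C\eta^{1/4}+o(1)$ of $H_g(\bar M_1)/d$. By Lemma~\ref{lm:ulln}(b), \eqref{eq:radius} and \eqref{eq:hermite}, $\|b_s\|_\pi=k(Q_s/\rho^2)+o(1)$ uniformly in $s\le s_0$. Lemma~\ref{lm:matrix}(a) now gives
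\[
\frac1dH_g(\bar M_1)\le\int_0^{s_0}\frac{a_s}{\rho^2}\,\theta_s\,k(Q_s/\rho^2)\,\dd s+C\eta^{1/4}+o(1).
\]
The integral is at most $\int_0^1\theta_sk(q_s)\dd q_s$, because $\rho^2\ge Q_1$ and $k$ is nondecreasing. Since $|H_g|\le Cd$ on $\Sp$, we may take expectations and then let $\eta\to0$.
\end{proof}

\subsection{Solution of the regular control problem}

\begin{theorem}\label{thm:dynamic}
\begin{enumerate}
\item For the typical target and every fixed $L$, the infimum of $J(u)$ over all $L$-regular controls is at least $(\sJ^\reg-o(1))d$.
\item For every admissible target and every $\eps>0$, there are constants $L,K$, independent of $d$, and an $L$-regular control such that $J(u)\le(\sJ^\reg+\eps)d$ with high probability. Its terminal state can be sampled by solving $K$ semidefinite programs of size polynomial in $d$.
\end{enumerate}
\end{theorem}

\begin{proof}
For part 1, it suffices to consider controls with $J(u)\le\sJ^\reg d$. By Lemma~\ref{lm:cost}(a),
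\[
\E|M_1-M_s|^2\le2(1-s)\Big(d+\E\int_0^1|u|^2\Big),
\]
so \eqref{eq:hyp} holds after enlarging $L$. Combine \eqref{eq:dual} for $r=t_0g$ with Proposition~\ref{prop:gain} and Lemma~\ref{lm:cost}:
\[
\frac{J(u)}d\ge t_0\tau-\frac{t_0^2}{2\lambda}-\E\int_0^1\Big(t_0\theta_sk(q_s)-\frac{\theta_s^2}{2(1-q_s)}\Big)\dd q_s-o(1).
\]
By \eqref{eq:Preg}, the integral is at most $\sP^\reg(t_0)$.

We turn to part 2. For a function $\theta:[0,1]\to[0,1]$, write
\[
m(\theta)=\int_0^1\theta k\,\dd q,\qquad\mathcal E(\theta)=\frac12\int_0^1\frac{\theta^2}{1-q}\dd q .
\]
The maximizer in \eqref{eq:Preg} is $\theta^t=\min\{1,t(1-q)k\}$, and $\sP^\reg$ has derivative $m(\theta^t)$. Therefore
\begin{equation}\label{eq:t0}
t_0=\lambda\big(\tau-m(\theta^{t_0})\big),\qquad\sJ^\reg=\frac\lambda2\big(\tau-m(\theta^{t_0})\big)^2+\mathcal E(\theta^{t_0}).
\end{equation}
With arbitrarily small changes in $m$ and $\mathcal E$, we replace $\theta^{t_0}$ by a continuous $\theta<1$ that vanishes near $q=1$. By truncating $f$, we also find $y$ with $\|y\|_\pi=1$, $\|y\|_\infty=O(1)$ and $\|f-\tau y\|_\pi$ arbitrarily small. It remains to construct a control whose running cost per dimension is at most $\mathcal E(\theta)$ and whose output is $m(\theta)y$, both up to arbitrarily small errors.

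\emph{The control.} Define a clock $q(s)$ by
\[
\frac1{1-s}=1+\int_0^{q(s)}\frac{1-\theta(p)^2}{(1-p)^2}\dd p .
\]
Then $q'(1-\theta(q)^2)=(1-q)^2/(1-s)^2$, which is the equality case of Lemma~\ref{lm:cost}(b). Near $s=1$, the difference $(1-s)^{-1}-(1-q)^{-1}$ is constant, so $q'=1+O(1-s)$. For large $K$, put
\[
q_l=q(l/K)\quad(l\le K-2),\qquad q_{K-1}=1-1/K,\qquad q_K=1,
\]
and let $\Delta_l=q_{l+1}-q_l$ and $\theta_l=\theta(q_l)$. Start from $M^0=0$. Given $M^l$, define vectors $p_l,z_l\in\R^n$ by
\[
p_{l,j}=\phi''_{1-q_l}(M^l\cdot x_j),\qquad z_{l,j}=\frac{2\theta_l\,y_j\,p_{l,j}}{\max\{k(q_l),\|yp_l\|_\pi\}},
\]
where $yp_l$ is the entrywise product, and $z_l=0$ if $k(q_l)=0$. Choose $\Sigma_l\in\mathcal S_{\theta_l}$ to minimize $\|Ae(\Sigma)-z_l\|_\pi$ to within $1/d$. This is a semidefinite program, since $\ntr\Sigma^{1/2}$ is the maximum of $\ntr T$ over symmetric $T$ with $T^2\preceq\Sigma$. Set
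\[
\Gamma_s=(K\Delta_l\Sigma_l)^{1/2}\quad\text{for }\tfrac lK\le s<\tfrac{l+1}K,\qquad M^{l+1}=M^l+\Gamma_{l/K}\big(B_{(l+1)/K}-B_{l/K}\big).
\]
The volatility is bounded and equals $I$ on the last interval. Lemma~\ref{lm:cost}(a) gives a regular control with $W_1=M^K$. Its running cost per dimension is at most
\[
\frac12\sum_{l\le K-2}\Big(K\Delta_l-2\sqrt{K\Delta_l(1-\theta_l^2)}+1\Big)\int_{l/K}^{(l+1)/K}\frac{\dd s}{1-s}.
\]
Near $s=1$ the bracket is $O((1-l/K)^2)$. By dominated convergence and Lemma~\ref{lm:cost}(b), this expression tends to $\mathcal E(\theta)$ as $K\to\infty$.

\emph{The output.} Fix $K$ and write $e_l=e(\Sigma_l)$. We have $\|z_l\|_\pi\le2\theta_l$ and $\|z_l\|_\infty=O(1)$. So Lemma~\ref{lm:matrix}(b) gives $\|Ae_l-z_l\|_\pi=o(1)$, uniformly over sample paths. Given the past, $(M^{l+1}-M^l)\cdot x_j$ is centered Gaussian with variance $\Delta_l(1+e_{l,j})$. Therefore
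\begin{align*}
\E\big[\phi_{1-q_{l+1}}(M^{l+1}\cdot x_j)\mid\mathcal F_{l/K}\big]&=\phi_{1-q_l+\Delta_le_{l,j}}(M^l\cdot x_j)\\
&=\phi_{1-q_l}(M^l\cdot x_j)+\tfrac12\Delta_le_{l,j}p_{l,j}+O(e_{l,j}^2).
\end{align*}
The Taylor expansion is valid because the variances involved are at least $1/K$. Since $e_l$ and $z_l$ have bounded entries, $Ae_{l,j}^2\le C/A+C|Ae_{l,j}-z_{l,j}|$. Summing over $l$ and using $\E\phi(Z)=0$, we obtain, up to a vector that is $o(1)$ in $L^2(\pi)$,
\begin{equation}\label{eq:output}
A\,\E\phi(M^K\cdot x_j)=\frac12\sum_l\Delta_l\,\E[z_{l,j}p_{l,j}].
\end{equation}

To evaluate this sum, fix $l$ and let $h=(\phi''_{1-q_l})^2-k(q_l)^2$. This function and its derivatives are bounded, and $\E h(\sqrt{q_l}Z)=0$. Compare the pair $(M^l\cdot x_i,M^l\cdot x_j)$ with a planar Gaussian walk whose steps have covariances $\Delta_{l'}I_2$, replacing one step at a time from the last. Changing the covariance of a Gaussian step changes the mean of a function with bounded Hessian by at most a constant times the change in covariance. Hence
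\[
\big|\E[h(M^l\cdot x_i)h(M^l\cdot x_j)]\big|\le C\sum_{l'<l}\E\big[|e_{l',i}|+|e_{l',j}|+|x_i^{\mathsf T}\Sigma_{l'}x_j|\big].
\]
The average of the right-hand side over $i,j$ tends to zero, because $\|e_{l'}\|_\pi=O(1/A)$ and
\[
n^{-2}\sum_{i,j}(x_i^{\mathsf T}\Sigma_{l'}x_j)^2\le n^{-2}\|X\|_\op^4\|\Sigma_{l'}\|_F^2=O(1/d).
\]
Thus $n^{-1}\sum_j\alpha_jh(M^l\cdot x_j)\to0$ in $L^2$ for any bounded deterministic weights $\alpha_j$. The choice $\alpha_j=y_j^2$ gives $\|yp_l\|_\pi\to k(q_l)$ in probability. The choice $\alpha_j=\E h(M^l\cdot x_j)$ gives $\E p_{l,j}^2-k(q_l)^2\to0$ in $L^2(\pi)$. So the right-hand side of \eqref{eq:output} equals $y_j\sum_l\Delta_l\theta_lk(q_l)+o(1)$ in $L^2(\pi)$. The Riemann sum tends to $m(\theta)$ as $K\to\infty$.

It remains to normalize the weights. Since $\int_0^1\mathrm{tr}\,\Gamma_s^2\,\dd s=d$, It\^o's formula gives $\E(|M^K|^2-d)^2=O(d)$, so $\E|\bar M^K-M^K|=O(1)$. Replacing $M^K$ by $\bar M^K$ therefore changes the output by $O(A\|X\|_\op/\sqrt n)=O(\sqrt n/d)=o(1)$ in $L^2(\pi)$.
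\end{proof}

This control refers neither to $\mu^\star$ nor to its own law, so different neurons can be generated independently. A net made of $N$ such neurons has expected risk $R(\mathrm{Law}(W_1))+O(A^2/N)$. Hence any width $N\gg n/d$ achieves the mean-field cost.

\section{Regular controls as approximation to the optimal control}

\begin{theorem}\label{thm:dichotomy}
\begin{enumerate}
\item We have $\sJ^\reg\ge\sJ^\star$, with equality if and only if $\chi_{t_0}$ is concave.
\item If $1/k$ is concave on $(0,1)$, then $\sJ^\reg=\sJ^\star$ for all $\lambda$ and $\tau$. This is the case for the centered ReLU.
\item If $\hat\phi_2=0$, as for $\tanh$ and every other odd activation, then $\sJ^\reg=\sJ^\star$ if and only if
\begin{equation}\label{eq:threshold}
\frac{\lambda\tau}{1+\lambda\xi(1)}\,\max_{0\le q<1}(1-q)k(q)\le1 .
\end{equation}
\item Suppose that $1/k$ is not concave, which is the case when $\hat\phi_2=0$. Let $\tau>\int_0^1k$, and let $\lambda$ be sufficiently large. Then there is $\eps>0$ with the following property. For the typical target and every fixed $L$, with high probability, every $L$-Lipschitz map $T:\R^d\to\R^d$ satisfies
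\[
F(T_\#\gamma)\ge J^\star+\eps d .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Clearly $\sP^\star\ge\sP^\reg$. If $\chi_t$ is concave, it is allowed in the definition of $\sP^\star(t)$, and equality holds. Otherwise, take a minimizing sequence for $\sP^\star(t)$. Its members are $1$-Lipschitz, so a subsequence converges uniformly to a concave $\chi\ne\chi_t$. Fatou's lemma and the uniqueness of the pointwise minimizer give $\sP^\star(t)\ge\mathcal P_t(\chi)>\sP^\reg(t)$. Since the maximizers in \eqref{eq:values} are unique, $\sJ^\star=\sJ^\reg$ holds exactly when $\sP^\star(t_0)=\sP^\reg(t_0)$. This proves part 1.

Part 2 follows because a minimum of concave functions is concave. For the ReLU, $\phi''$ is a unit mass at $0$, so $\xi''(q)$ is the density at the origin of a standard Gaussian pair with correlation $q$. Thus $1/k(q)=\sqrt{2\pi}\,(1-q^2)^{1/4}$, which is concave.

If $\hat\phi_2=0$, then $k(0)=0$, so $\chi_t=1-q$ near both endpoints. Since $\chi_t\le1-q$, it is concave exactly when it equals $1-q$, that is, when $t\max_q(1-q)k(q)\le1$. For such $t$ we have $m(\theta^t)=t\xi(1)$. As $t+\lambda m(\theta^t)$ is increasing, part 3 follows from \eqref{eq:t0}.

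For part 4, we first show that $\liminf_{t\to\infty}\sP^\star(t)/t>\int k$. Let $\chi$ be a near-minimizer for $\sP^\star(t)$ and put $\psi=t\chi$. Then
\[
\frac{\mathcal P_t(\chi)}t=\frac12\int_0^1\Big(k^2\psi+\frac1\psi-\frac1{t(1-q)}\Big)\dd q .
\]
Concavity gives $\psi(q)\ge(1-q)\psi(0)$, so $\psi$ stays bounded along any sequence on which the left-hand side does. A subsequence converges pointwise to a concave $\psi_\infty$. By Fatou's lemma, the limit inferior is at least $\frac12\int(k^2\psi_\infty+1/\psi_\infty)$. This exceeds $\int k$, since $\psi_\infty\ne1/k$. Hence $\sP^\star(t)\ge m_1t-C$ for some $m_1\in(\int k,\tau)$, and
\[
\sJ^\star\le\frac\lambda2(\tau-m_1)^2+C,
\]
with $C$ independent of $\lambda$.

Now let $T$ be $L$-Lipschitz. The martingale $\E[T(B_1)\mid\mathcal F_s]$ has $\|\Gamma_s\|_\op\le L$. If $F(T_\#\gamma)\le\lambda\tau^2d/2$, then Proposition~\ref{prop:gain} applies and gives $\langle g,\hat f(\cdot;T_\#\gamma)\rangle_\pi\le\int k+o(1)$. So in all cases
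\[
F(T_\#\gamma)/d\ge\frac\lambda2\Big(\tau-\int_0^1k\Big)^2-o(1).
\]
For large $\lambda$ this exceeds the bound on $\sJ^\star$, and Theorem~\ref{thm:static} completes the proof.
\end{proof}

For the ReLU, the control of Theorem~\ref{thm:dynamic} thus solves the McKean--Vlasov problem for the typical target to within a factor $1+\eps$, in polynomial time and for every $\lambda$. For $\tanh$, both values equal $\lambda\tau^2/(2+2\lambda\xi(1))$ as long as \eqref{eq:threshold} holds. Beyond it, no law with free energy $J^\star+o(d)$ has a Brownian transport map with bounded Lipschitz constant. Condition \eqref{eq:threshold} reads $t_0^2\xi''(q)\le(1-q)^{-2}$. Its strict form is the condition under which \citet{hmp} sample a spherical spin glass by stochastic localization. Part 4 shows that the Lipschitz transport found by \citet{tr} under strong regularization has no general dimension-free counterpart under weak regularization, even approximately.

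These results have three limitations. For structured targets we prove only upper bounds. The lower bound for regular controls does not exclude other efficient algorithms. Finally, our concentration arguments do not reach $n\asymp d^2$.

\appendix
\numberwithin{equation}{section}
\numberwithin{lemma}{section}
\section{Miscellanea}

\subsection{Standard facts}

Let $G$ be a centered Gaussian field on $\Sp$ with covariance $d\,\xi(\omega)$. It has a continuous version, and $\E\max G\le d\sqrt{\xi'(1)}$ by the Sudakov--Fernique inequality. For polynomial $\xi$, \citet{talagrand} and \citet{chen} proved that $d^{-1}\E\log\int e^{tG}\dd\upsilon$ converges to
\[
\inf_\zeta\frac12\Big(t^2\int_0^1\xi'\zeta\,\dd q+\int_0^{\hat q}\frac{\dd q}{\int_q^1\zeta}+\log(1-\hat q)\Big).
\]
The infimum is over distribution functions $\zeta$ on $[0,1]$ with $\zeta(\hat q)=1$ for some $\hat q<1$. Truncating the series for $\xi$ at degree $P$ changes both sides by at most $t^2\sum_{p>P}\hat\phi_p^2$, so the formula holds for our $\xi$. Substituting $\chi(q)=\int_q^1\zeta$ and integrating by parts gives
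\begin{equation}\label{eq:parisi}
\frac1d\E\log\int e^{tG}\dd\upsilon\to\sP^\star(t).
\end{equation}

A function of $X$ that is $1$-Lipschitz for the Frobenius norm deviates from its mean by more than $\eps$ with probability at most $2e^{-cd\eps^2}$ \citep{ledoux}. The variable $w\cdot x_j$ has subgaussian norm $O(|w|/\sqrt d)$, and $\|X\|_\op\le2A$ with high probability \citep{vershynin}. Writing $x_j$ as a normalized Gaussian vector shows that, uniformly over $w,w'\in\Sp$,
\begin{equation}\label{eq:moments}
\E\phi(w\cdot x_j)=O(d^{-1/2}),\qquad\E\,\phi(w\cdot x_j)\phi(w'\cdot x_j)=\hat\phi_1^2\omega+\xi(\omega)+O(d^{-1/2}).
\end{equation}
The first expectation does not depend on $w$ and equals $\int\phi(w\cdot x_j)\upsilon(\dd w)$.

\subsection{Uniform estimates}

\begin{lemma}\label{lm:net}
Let $\Psi(X,r)$, for $\|r\|_\pi\le C$, be $C\sqrt{\kappa/d}$-Lipschitz in $X$ and $d^C$-Lipschitz in $r$. If $\kappa n\log d=o(d^2)$, then $\sup_r|\Psi(X,r)-\E\Psi(X,r)|=o(1)$.
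\end{lemma}

\begin{proof}
For each $r$, a deviation of size $\eps$ has probability at most $2e^{-c\eps^2d^2/\kappa}$. Take a union bound over an $\eps d^{-C}$-net, which has $e^{O(n\log d)}$ points.
\end{proof}

\begin{lemma}\label{lm:ulln}
Fix $\eta\in(0,2]$ and an admissible target. In (c) and (d), $C$ does not depend on $\eta$.
\begin{enumerate}
\item[(a)] Uniformly over $\mu$ on $\Sp$ with $R(\mu)\le C$, both $\hat\phi_1^2|\int w\,\dd\mu|^2/d$ and $\iint\xi(\omega)\,\dd\mu\,\dd\mu$ are $o(1)$.
\item[(b)] Uniformly over $|w|\le2\sqrt d$ and $\eta\le v\le1$,
\[
\frac1n\sum_jg_j^2\phi_v''(w\cdot x_j)^2=\E\,\phi_v''(|w|Z/\sqrt d)^2+o(1).
\]
\item[(c)] For deterministic $r$, the supremum of $|\tilde H_r(w)-\tilde H_r(w')|$ over $w,w'\in\Sp$ with $|w-w'|\le\eta\sqrt d$ has mean at most $C\sqrt\eta\,\|r\|_\pi d$.
\item[(d)] With high probability, $|H_g|\le Cd$ on $\Sp$. Moreover, the function $U$ in the proof of Proposition~\ref{prop:gain} satisfies $|U(w,v)-U(w',v')|\le C\sqrt\eta$ whenever $|w|,|w'|\le2\sqrt d$, $v,v'\in[0,1]$ and $|w-w'|/\sqrt d+|\sqrt v-\sqrt{v'}|\le\eta$.
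\end{enumerate}
\end{lemma}

\begin{proof}
When $\|X\|_\op\le2A$ and $\|g\|_{L^4(\pi)}\le2$, the average in (b) and the kernel $n^{-1}\sum_j\phi(w\cdot x_j)\phi(w'\cdot x_j)$ are $O(1)$-Lipschitz in $w/\sqrt d$, $w'/\sqrt d$ and $v$. Their summands are subexponential. Since $n\gg d$, Bernstein's inequality on a net of $e^{O(d)}$ points shows that both converge uniformly to their Gaussian values. This gives (b). Integrating the kernel against $\mu\otimes\mu$ gives
\[
\iint\big(\hat\phi_1^2\omega+\xi(\omega)\big)\dd\mu\,\dd\mu=A^{-2}\|\hat f(\cdot;\mu)\|_\pi^2+o(1)=o(1).
\]
Both kernels on the left are positive semidefinite, so (a) follows.

On $\Sp$, the increments of $\tilde H_r$ are centered and have subgaussian norm at most $C\|r\|_\pi|w-w'|$. Dudley's bound gives (c). Conditionally on $X$ with $\|X\|_\op\le2A$, the field $H_g$ is Gaussian with the same increment bound on all of $\R^d$, and $H_g(0)=o(d)$. By Dudley's bound and Gaussian concentration, its oscillation at scale $2\eta\sqrt d$ in the ball of radius $4\sqrt d$ is at most $C\sqrt\eta\,d$ with high probability. This gives (d). Indeed, $H_g$ is globally $d^C$-Lipschitz, so the part of the Gaussian integral defining $U$ outside radius $2\sqrt d$ is exponentially small.
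\end{proof}

\subsection{Technical lemmas}

The first lemma is a Lindeberg argument, as used for spin glasses by \citet{ch}.

\begin{lemma}\label{lm:lindeberg}
Let $r$ be deterministic and flat with $\|r\|_\pi\to t$, and let $m\in\{1,2\}$. Uniformly over finite nonzero measures $\varpi$ on $\Sp^m$,
\[
\E\log\int e^{\sum_{i\le m}\tilde H_r(w^i)}\dd\varpi=\E\log\int e^{t\sum_{i\le m}G(w^i)}\dd\varpi+o(d).
\]
The logarithm on the left deviates from its mean by more than $\eps d$ with probability at most $2e^{-c\eps^2d}$. In particular, $d^{-1}\log\int e^{\tilde H_r}\dd\upsilon\to\sP^\star(t)$ in $L^1$.
\end{lemma}

\begin{proof}
Put $c_j=r_j/A$, so that $\sum_jc_j^2=d\|r\|_\pi^2$ and $\max_j|c_j|\to0$. Then $\|r\|_\pi G$ has the law of $\sum_jc_jG_j$, where the $G_j$ are independent Gaussian fields with covariance $\xi(\omega)$. Exchange the summands of $\tilde H_r$ for these one at a time.

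Let $\langle\cdot\rangle$ be the Gibbs average without the $j$th summand, and let $c_jY$ be either version of that summand, added over the $m$ coordinates. The third derivative of $c\mapsto\log\langle e^{cY}\rangle$ is at most $C\langle|Y|^3e^{cY}\rangle\langle e^{-cY}\rangle$ in absolute value. For $|c|\le1$ this has bounded expectation, because $Y$ is independent of $\langle\cdot\rangle$ and has uniformly subgaussian marginals. Therefore
\[
\E\log\langle e^{c_jY}\rangle=c_j\E\langle Y\rangle+\tfrac12c_j^2\,\E\big[\langle Y^2\rangle-\langle Y\rangle^2\big]+O(|c_j|^3).
\]
By \eqref{eq:moments}, applied to $\phi(z)-\hat\phi_1z$, the total error is $O(\sum_j|c_j|d^{-1/2}+\sum_j|c_j|^3)=O(\sqrt n)+o(d)=o(d)$. Replacing $\|r\|_\pi$ by $t$ also costs $o(d)$. Concentration holds because the logarithm is $Cd$-Lipschitz in $X$. The last claim follows from \eqref{eq:parisi}.
\end{proof}

The next lemma and its proof adapt the argument of \citet{chatterjee} to the sphere.

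\begin{lemma}\label{lm:chaos}
Let $G',G''$ be jointly Gaussian copies of $G$ with cross-covariance $c\,d\,\xi(\omega)$. Let $\langle\cdot\rangle_c$ be the product of the Gibbs measures of $tG'$ and $tG''$. For $t,\delta>0$ and $0\le c<1$, there is $\alpha>0$ such that $\E\langle\mathbf 1\{|\omega|>\delta\}\rangle_c\le e^{-\alpha d}$ for large $d$.
\end{lemma}

\begin{proof}
Put $\Lambda(c,u)=\E\langle e^{ud\omega^2}\rangle_c$ for $u\ge0$. Let $\omega_{ij}$ be the overlap between the $i$th sample from the first measure and the $j$th sample from the second. Gaussian integration by parts gives
\[
\partial_c\Lambda=t^2d\,\E\big\langle e^{ud\omega_{11}^2}\big(\xi(\omega_{11})-\xi(\omega_{12})-\xi(\omega_{21})+\xi(\omega_{22})\big)\big\rangle_c .
\]
All the $\omega_{ij}$ have the same law, and $|\xi(\omega)|\le\xi(1)\omega^2$. By the rearrangement inequality, $\partial_c\Lambda\le b\,\partial_u\Lambda$ with $b=4t^2\xi(1)$. At $c=0$, rotation invariance makes the two samples independent and uniform, so $\Lambda(0,1/4)\le\E e^{Z^2/4}=\sqrt2$. Hence $\Lambda(c_0,1/8)\le\sqrt2$ for $c_0=\min\{1/2,1/(8b)\}$. Writing $h_m(c)=\E\langle\omega^{2m}\rangle_c$, we get $h_m(c_0)\le\sqrt2\,(8m/d)^m$.

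Now $h_m(c)$ is the expected inner product of one tensor-valued function evaluated at $G'$ and at $G''$. By the Hermite expansion, it is a power series in $c$ with nonnegative coefficients whose sum is at most $1$. Choose $\vartheta\in(0,1]$ with $c\le c_0^\vartheta$. H\"older's inequality gives $h_m(c)\le h_m(c_0)^\vartheta$, so
\[
\E\langle\mathbf 1\{|\omega|>\delta\}\rangle_c\le\sqrt2\,\big(\delta^{-2}(8m/d)^\vartheta\big)^m .
\]
Take $m=\lfloor2\alpha d\rfloor$, where $(16\alpha)^\vartheta\le\delta^2/e$.
\end{proof}

\begin{lemma}\label{lm:trim}
Fix $\alpha>0$ and $\delta\in(0,1/8)$. Suppose that $\nu\ll\upsilon$ and $\nu^{\otimes2}\{|\omega|>\delta\}\le e^{-\alpha d}$. For large $d$, there is a pair $(w,w')$ with $w\sim\nu$ and $w'\sim\nu'$ on $\Sp$ such that
\[
D(\nu'\|\upsilon)\le D(\nu\|\upsilon),\qquad\E|w-w'|^2\le20\delta d,\qquad\E\,w'w'^{\mathsf T}\preceq C(\alpha,\delta)I .
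\]
\end{lemma}

\begin{proof}
Let $P$ project onto the top $\lceil\varsigma d\rceil$ eigenvectors of $\int ww^{\mathsf T}\dd\nu$, and let $P^\perp=I-P$. The remaining eigenvalues are at most $1/\varsigma$. Choose $\varsigma=\varsigma(\alpha,\delta)\le\delta$ so small that the ball of radius $\sqrt d$ in the range of $P$ splits into at most $e^{\alpha d/5}$ cells of diameter at most $\delta\sqrt d$.

We claim that $\nu\{|Pw|^2>4\delta d\}\le1/d$. Otherwise, the part $E$ of this event lying over some cell has $\nu(E)\ge e^{-\alpha d/4}$. The mean of $\nu(\cdot\mid E)$ has squared norm at least $(2\sqrt\delta-\delta)^2d\ge2\delta d$. But this squared norm divided by $d$ is the mean overlap of two independent samples from $\nu(\cdot\mid E)$, which is at most $\delta+e^{-\alpha d/2}$. This is a contradiction.

Let $\tilde w\sim\upsilon$ be independent of $w$, and put
\[
w'=P\tilde w+|P^\perp\tilde w|\,\frac{P^\perp w}{|P^\perp w|}.
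\]
This Markov kernel preserves $\upsilon$, so it does not increase relative entropy. We have $|w-w'|^2\le3(|Pw|^2+|P\tilde w|^2)$, which gives the distance bound. The matrix $\E\,w'w'^{\mathsf T}$ is block diagonal and equals the identity on the range of $P$. Its other block has norm at most $2/\varsigma+1$, because $|P^\perp w|^2\ge d/2$ outside an event of probability at most $1/d$.
\end{proof}

\begin{lemma}\label{lm:semicircle}
For deterministic flat $b$, the expected $L^1$ Wasserstein distance between the spectral distribution of $S(b)$ and the semicircle law of variance $\|b\|_\pi^2$ tends to zero.
\end{lemma}

\begin{proof}
Since $\E\,\ntr S(b)^2\le\|b\|_\pi^2$, it suffices to prove weak convergence in probability when $\|b\|_\pi=1$. Put $c_j=b_j/A$, fix $z$ in the upper half-plane, and let $\mathcal R=(S(b)-z)^{-1}$ and $m=\ntr\mathcal R$. Then
\[
1+zm=\frac1d\sum_jc_j\,(x_j^{\mathsf T}\mathcal Rx_j-m).
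\]
The resolvent $\mathcal R_j$ of $S(b)-c_jx_jx_j^{\mathsf T}$ is independent of $x_j$, and $\ntr\mathcal R_j=m+O(|c_j|/d)$. Given $\mathcal R_j$, the bounded variable $h_j=x_j^{\mathsf T}\mathcal R_jx_j$ has mean $\ntr\mathcal R_j$ and variance $O(1/d)$. The Sherman--Morrison formula gives $x_j^{\mathsf T}\mathcal Rx_j=h_j-c_jh_j^2+O(c_j^2)$. Since $\sum_jc_j^2=d$ and $\max_j|c_j|\to0$, we obtain $1+z\E m=-\E m^2+o(1)$. The Efron--Stein inequality gives $\mathrm{Var}\,m=O(1/d)$. So $m$ converges to the root of $m^2+zm+1=0$ in the upper half-plane, which is the Stieltjes transform of the semicircle law.
\end{proof}

\end{document}
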